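# Minimax Learning of Linear Bayesian Networks with Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang, Lee, Oh and Park (2023) recover a $p$-node linear Bayesian network from order $d_M^2\log p$ samples when the errors are sub-Gaussian, and from order $d_M^2p^{2/m}$ samples when they have $4m$ moments. Here $d_M$ is the maximum degree of the moralized graph. We give a polynomial-time algorithm whose sample size is logarithmic in $p$ whenever the squared standardized errors are uniformly integrable. The sample size is free of $d_M$ under their covariance assumptions, and at most linear in $d_M$ without their operator-norm assumption. On their class, with $q>2$ moments, ordering gap $\tau$, minimum edge weight $\theta$ and failure probability $\delta$, the minimax sample size is of order
$$\left(\tau^{-\max\{2,\;q/(q-2)\}}+\theta^{-2}\right)\log(p/\delta).$$
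A variant of the algorithm learns graphs of bounded indegree with arbitrarily large hubs from $O(\log p)$ samples.

## 1. Introduction

A linear Bayesian network (BN) expresses each variable as a linear function of its parents plus an independent error. Its graph is identifiable from the covariance matrix if the error variances are equal (Peters and Bühlmann, 2014), and more generally under forward or backward conditions on residual variances.

Learning algorithms divide accordingly. Forward methods repeatedly select a source (Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025; Shin et al., 2026). Backward methods repeatedly remove a sink (Ghoshal and Honorio, 2018; Park et al., 2021; Hwang et al., 2023). All of these guarantees require at least four moments, and the ones that are logarithmic in $p$ require sub-Gaussian errors.

This paper strengthens the main theorem of Hwang et al. (2023) in three ways.

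1. **Tails and rate.** No moment beyond the second is needed. The factors $d_M^2\log p$ and $d_M^2p^{2/m}$ are both replaced by $R^2\log p$, where $R$ bounds the $\ell_1$ norms of regression vectors. Their assumptions make $R$ a constant, and their eigenvalue assumption alone gives $R^2=O(d_M)$.
2. **Optimality.** We prove a corresponding lower bound for every tail profile. Below four moments, heavy tails change the exponent of the ordering gap but not that of the edge weight.
3. **Hubs.** For bounded indegree, both the moralized degree and the eigenvalue assumption can be removed. This covers the star graph, which their theorem excludes.

Section 2 gives notation and earlier work, and Section 3 describes the algorithm. Section 4 states the results, Section 5 compares them with existing guarantees, and Section 6 concludes. Proofs are in the appendices.

## 2. Background

### 2.1 Linear Bayesian Networks

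Let $G$ be a directed acyclic graph on $V=\{1,\dots,p\}$, $p\ge2$, with parent sets $\mathrm{Pa}(j)$, child sets $\mathrm{Ch}(j)$ and maximum indegree $d_{in}$. A set $T$ is *ancestral* if it contains the parents of its members. A *sink of $T$* is a member with no child in $T$. The model is
$$X_j=\sum_{k\in \mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j=\sum_{k\in V}\gamma_{k,j}\epsilon_k .$$
The errors are independent, with mean zero and variances $\sigma_j^2>0$. The $\gamma_{k,j}$ are total effects, with $\gamma_{j,j}=1$. Write $\xi_j=\epsilon_j/\sigma_j$, $\Sigma=\mathrm{Cov}(X)$ and $\Omega=\Sigma^{-1}$, and define $a_j\in\mathbb R^p$ by $a_j^\top X=\epsilon_j$. **Throughout, a common unit is chosen so that $\max_j\Sigma_{jj}\le1$.**

Label the nodes in a topological order. Splitting directed paths at their first or last edge gives, for $k<j$,
$$\beta_{k,j}=\gamma_{k,j}-\sum_{c\in \mathrm{Ch}(k),\,c<j}\beta_{k,c}\gamma_{c,j},\tag{1}$$
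$$\beta_{k,j}=\gamma_{k,j}-\sum_{c\in \mathrm{Pa}(j),\,c>k}\gamma_{k,c}\beta_{c,j}.\tag{2}$$

For $j\in T\subseteq V$, let $w_j(T)$ minimize $w^\top\Sigma w$ over vectors supported on $T$ with $j$-th entry one. Let $v_j(T)$ be the minimum. With $\Omega^T=(\Sigma_{T,T})^{-1}$, padded by zeros, we have $v_j(T)=1/\Omega^T_{jj}$, and $w_j(T)$ is the $j$-th column of $\Omega^T$ divided by $\Omega^T_{jj}$. If $T$ is ancestral, then
$$\Omega^T=\sum_{c\in T}\sigma_c^{-2}a_ca_c^\top,\tag{3}$$
and every sink $j$ of $T$ has $w_j(T)=a_j$ and $v_j(T)=\sigma_j^2$.

### 2.2 Error Tails

A nonincreasing function $K:(0,1]\to[6,\infty)$ is a *tail profile* of the network if, for every $j$ and $\alpha$, some Borel set $I$ satisfies
$$\mathbb E[\xi_j^4\,1(\xi_j\in I)]\le K(\alpha),\qquad \mathbb E[\xi_j^2\,1(\xi_j\notin I)]\le\alpha .$$
Thus $K(\alpha)$ bounds the kurtosis that remains after a fraction $\alpha$ of the variance is set aside. We write $K_0=K(1/9)$.

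- If $\mathbb E\xi_j^4\le M$, the constant $\max\{6,M\}$ is a profile. This covers both error classes of Hwang et al. (2023).
- If $\mathbb E|\xi_j|^q\le M$ with $2<q<4$, truncation at $(M/\alpha)^{1/(q-2)}$ gives the profile $6M^{2/(q-2)}\alpha^{-(4-q)/(q-2)}$.
- A family of laws has a common profile exactly when its squares are uniformly integrable. One direction follows by truncation, and the other from $\mathbb E[\xi^21(|\xi|>t)]\le\alpha+K(\alpha)/t^2$. In particular, any finite list of finite-variance laws has a common profile.

### 2.3 Approaches to Linear BNs

Hwang et al. (2023) follow the sink-removal scheme of Ghoshal and Honorio (2018), estimating each $\Omega^T$ by a spike-and-slab posterior mode. We use the same scheme with a different score.

The closest later work is Shin et al. (2026), which treats Gaussian errors under a forward condition. They recover parents through identity (1), with total effects estimated by regressions on parent sets already found. Our parent step uses that construction. What is new is its analysis under two moments.

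Gnecco et al. (2021) and Zhou et al. (2024) orient edges using the extremes of heavy-tailed errors. That is a different identifiability condition from the one studied here.

### 2.4 Robust Approaches to Regression and Covariance Estimation

Huber regression with clipped covariates appears in Sun et al. (2020) and Sasai and Fujisawa (2024), following the shrinkage principle of Fan et al. (2021). We also use medians of blockwise regressions (see Hsu and Sabato, 2016) and the small-ball method (Koltchinskii and Mendelson, 2015).

Under four moments, one can obtain logarithmic dependence on $p$ by substituting a robust covariance estimator (Avella-Medina et al., 2018) into an existing method. We do not claim that observation. With $q<4$ moments, however, estimating a covariance entry to accuracy $t$ takes order $t^{-q/(q-2)}$ samples (see Devroye et al., 2016). Entrywise arguments therefore put the exponent $q/(q-2)$ on the degree and on $1/\theta$. Our algorithm avoids both losses.

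## 3. Algorithm

The tuning parameters $\tau,\theta,R$ are the model bounds defined in Section 4. Put
$$c_0=1/50000,\qquad \alpha=c_0\tau,\qquad H=\sqrt{K(\alpha)/\alpha},\qquad L=RH .$$
Let $\bar X$ be $X$ with every coordinate clipped to $[-L,L]$. Let $\rho(y)=\max_{|u|\le H}(2uy-u^2)$ be the Huber loss. On a subsample $\mathcal D_s$ of size $n_1$, define the score
$$\hat v^{(s)}_j(T)=\min\Big\{\frac1{n_1}\sum_{i\in\mathcal D_s}\rho(w^\top\bar X^{(i)}):\ w_j=1,\ \mathrm{supp}(w)\subseteq T,\ \|w\|_1\le R\Big\}.\tag{4}$$

**Algorithm 1.** Ties are resolved by node index, and singular least-squares problems return zero.

1. *Symmetrization.* Replace the data by the vectors $(X^{(2i-1)}-X^{(2i)})/\sqrt2$. Split them into $\mathcal D_1$, $\mathcal D_2$ and $Q$ groups, each group consisting of two blocks of size $N$.
2. *Ordering.* Start with $T=V$. For $r=p,\dots,1$, form the shortlist
$$\mathcal L=\{j\in T:\hat v^{(2)}_j(T)\ge\max_{l\in T}\hat v^{(2)}_l(T)-\tau/2\}.$$
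Let $\hat\pi_r$ maximize $\hat v^{(1)}_j(T)$ over $\mathcal L$, and remove it from $T$.
3. *Parents.* Relabel the nodes so that $\hat\pi=(1,\dots,p)$. For $j=1,\dots,p$ and $k<j$, compute in every group
$$t_{k,j}=\tilde\gamma_{k,j}-\sum_{c<j:\ k\in\widehat{\mathrm{Pa}}(c)}\tilde\beta_{k,c}\,\tilde\gamma_{c,j}.\tag{5}$$
Here $\tilde\beta_{k,c}$ is the coefficient of $X_k$ in the first-block least-squares regression of $X_c$ on $X_{\widehat{\mathrm{Pa}}(c)}$. Likewise $\tilde\gamma_{c,j}$ is the coefficient of $X_c$ in the second-block regression of $X_j$ on $X_{\widehat{\mathrm{Pa}}(c)\cup\{c\}}$. Put $k$ in $\widehat{\mathrm{Pa}}(j)$ if the median of $t_{k,j}$ over the groups exceeds $\theta/2$ in absolute value.

Step 2 uses two subsamples because exponentially many sets $T$ may be reachable. We show that, with high probability, the sets actually visited are determined by $\mathcal D_1$ alone. It then suffices to control $p^2$ scores on $\mathcal D_2$.

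The algorithm solves $O(p^2)$ convex quadratic programs and $O(Qp^2)$ least-squares problems. Any deterministic solver that computes (4) to accuracy $\tau/100$ suffices, so the running time is polynomial in $n$ and $p$.

## 4. Theoretical Results

**Assumption 1 (Dependency).** $\max_j\Omega_{jj}\le\kappa$.

**Assumption 2 (Minimum gap).** There are $\tau\in(0,1]$ and a family $\mathcal T$ of ancestral sets, containing $V$, with the following property. If $j\in T\in\mathcal T$ and $v_j(T)>\max_{l\in T}v_l(T)-\tau$, then $j$ is a sink of $T$ and $T\setminus\{j\}\in\mathcal T$.

**Assumption 3 (Minimum signal).** Every edge has $|\beta_{k,j}|\ge\theta$, where $\theta\in(0,1]$.

Let $R$ be any upper bound on $\|w_j(T)\|_1$ over $j\in T\in\mathcal T$.

Assumption 1 is weaker than a lower bound on the least eigenvalue $\Lambda_{\min}(\Sigma)$. Assumption 2 is the backward condition with a margin, and it allows unequal error variances. Section 4.1 derives all three assumptions from those of Hwang et al. (2023).

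Below, $\delta\in(0,1/2]$, and $C$ denotes sufficiently large absolute constants.

**Theorem 1 (Recovery).** Consider a linear BN with tail profile $K$ that satisfies Assumptions 1–3. If
$$n\ge C\left(\frac{R^2K(c_0\tau)}{\tau^2}+\frac{K_0^3\,\kappa}{\theta^2}\right)\log\frac p\delta,\tag{6}$$
then Algorithm 1, with the subsample sizes (7), returns $G$ with probability at least $1-\delta$. One may always take $R^2=(d_M+1)/\Lambda_{\min}(\Sigma)$.

A node with many children makes $\kappa$ large. The next theorem removes Assumption 1.

**Theorem 2 (Hubs).** Consider a linear BN with tail profile $K$ that satisfies Assumptions 2 and 3. Suppose that $d_{in}\le d$ and $\min_j\sigma_j^2\ge1/\kappa_0$. A polynomial-time variant of Algorithm 1 returns $G$ with probability at least $1-\delta$ if
$$n\ge \frac{C(6\kappa_0)^{2d+1}}{\theta^2}\left(\frac{K(c_0\tau)}{\tau^2}+K_0^2\right)\log\frac p\delta .$$

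The lower bound applies to all estimators, whatever their running time.

**Theorem 3 (Lower bound).** Fix any tail profile $K$, and let $\kappa\ge5$, $R\ge2$, $\tau\le1/32$ and $\theta\le1/2$. If an estimator recovers $G$ with probability at least $1-\delta$ for every network covered by Theorem 1 with these parameters, then
$$n\ge\max\left\{\frac{K(8\tau)}{256\,\tau^2},\ \frac4{\theta^2}\right\}\log\frac p{24\delta}.$$
If no common profile is imposed and $p>12\delta$, no finite $n$ suffices.

For fixed $R$, $\kappa$ and $K_0$, Theorems 1 and 3 agree up to constant factors and a constant rescaling of $\tau$. For moment classes we obtain the exact order. Let $m_q$ be the $q$-th absolute moment of $N(0,1)$.

**Corollary 4 (Minimax sample size).** Take $\kappa,R,\tau,\theta$ as in Theorem 3. Let $q>2$, $M\ge m_q+1$ and $p/\delta\ge576$. Over networks that satisfy Assumptions 1–3 with these parameters and have $\max_j\mathbb E|\xi_j|^q\le M$, the minimax sample size for recovery with probability $1-\delta$ is
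$$n^*\asymp\left(\tau^{-\max\{2,\;q/(q-2)\}}+\theta^{-2}\right)\log(p/\delta).$$
The implied constants depend only on $(q,M,\kappa,R)$.

Algorithm 1 is not Bayesian. The next result shows that no posterior built on the centered Gaussian likelihood can attain its guarantee. In particular, the polynomial factor for the estimator of Hwang et al. (2023) cannot be made logarithmic by a better analysis or prior.

**Proposition 5 (Limits of the sample covariance).** Let $q>2$. There is $n_0(q)$ such that the following holds when $n\ge n_0(q)$ and $p\ge2\lceil n^{q/2-1}\rceil$. Every estimator that uses only $\widehat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$ fails with probability at least $1/12$ on some network in the class of Corollary 4 with $(\kappa,R,\tau,\theta,M)=(5,2,1/32,1/2,m_q+1)$.

The method also applies under the forward condition.

**Corollary 6 (Forward condition).** Suppose that, for every ancestral $S$, every $j\notin S$ with a parent outside $S$ satisfies
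$$v_j(S\cup\{j\})\ge\min_{l\notin S}v_l(S\cup\{l\})+\tau .$$
With this in place of Assumption 2, Theorem 1 holds for a forward version of Algorithm 1 and any $R\ge\max_j\|a_j\|_1$. One may take $R^2=(d_{in}+1)/\Lambda_{\min}(\Sigma)$.

### 4.1 Illustration of the Assumptions

**The assumptions of Hwang et al. (2023).** We read their assumptions as holding for every topological ordering, and let $\mathcal T$ consist of all ancestral sets. In our units they give the following parameters.

- Their bound $\Lambda_{\min}(\Sigma)\ge k_1$ gives $\kappa=1/k_1$ and $\sigma_j^2\ge k_1$.
- Their gap condition gives $\Omega^T_{\ell\ell}>\Omega^T_{jj}+\tau_{\min}$ whenever $j$ is a sink of $T$ and $\ell$ is an ancestor of $j$. Every non-sink is an ancestor of a sink, so Assumption 2 holds with $\tau=k_1^2\tau_{\min}/(1+k_1\tau_{\min})$.
- Their signal condition gives $|\beta_{k,j}|/\sigma_j^2>\theta_{\min}$, so $\theta=\min\{1,k_1\theta_{\min}\}$ is valid.
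- They bound by $M_2$ the absolute row sums of $\Omega^T\otimes\Omega^T$ restricted to the support of $\Omega^T$. Row $(j,j)$ gives $\Omega^T_{jj}\sum_l|\Omega^T_{jl}|\le M_2$. Since $\Omega^T_{jj}\ge1$, we may take $R=M_2$.

Their displayed gap omits $j$ from the children of $\ell$, whereas their proof and examples use the inequality above. The literal version is stronger, so our upper bounds cover it too. Their proof also works with one ordering whose gap holds against all remaining nodes. That case is covered by letting $\mathcal T$ be the initial segments of that ordering.

**Chain and star.** Let all error variances be $1/2$ and all edge weights be $\beta$, with $0<|\beta|\le1/2$. In an ancestral set, sinks have $v_j=1/2$ and other nodes have $v_j\le1/(2+2\beta^2)$. So $\tau=\beta^2/3$ and $\theta=|\beta|$ are valid.

The chain has $\kappa\le3$ and $R\le2$, so Theorem 1 applies. The star has $d_M=p-1$ and $\Omega_{11}\asymp p$, but Theorem 2 applies with $d=1$ and $\kappa_0=2$. For fixed $\beta$, both graphs are learned from $O(\log p)$ samples under any fixed error law with that variance, such as a scaled Student $t_3$ law.

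## 5. Comparison to Existing Approaches

The table lists sufficient sample sizes. Gap, signal, eigenvalue and tail parameters are suppressed.

| Result | Condition | Errors | Sample size |
|---|---|---|---|
| Park et al. (2021), Hwang et al. (2023) | backward | sub-Gaussian | $d_M^2\log p$ |
| The same | backward | $4m$ moments | $d_M^2p^{2/m}$ |
| Gao et al. (2022), time $p^{O(d_{in})}$ | equal variances | (sub-)Gaussian | $d_{in}\log(p/d_{in})$ |
| Shin et al. (2026) | forward | Gaussian | $d_{in}\log p$ |
| Theorem 1 | backward | any profile | $R^2\log p\lesssim d_M\log p$ |
| Corollary 6 | forward | any profile | $R^2\log p\lesssim d_{in}\log p$ |

When the gap and signal are tracked, the theorem of Hwang et al. (2023) asks for at least order $(d_M^2\tau^{-2}+\theta^{-2})\log p$ samples, with $p^{2/m}$ replacing $\log p$ under $4m$ moments. Under the same assumptions, Theorem 1 needs order $(\tau^{-2}+\theta^{-2})\log p$ in both cases, and this is optimal.

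The sample bounds of Shin et al. (2026) and Daskalakis et al. (2025) grow with $\max_j\Omega_{jj}$. They are therefore at least linear in $p$ on the star, where Theorem 2 is logarithmic. On the other hand, the Gaussian ordering bound of Shin et al. has the form $(d_{in}/\tau+\tau^{-2})\log p$ for fixed eigenvalues. This is smaller than ours when $R^2\asymp d_{in}$ is large and $\tau$ is small.

Gaussian lower bounds corresponding to $\theta^{-2}\log p$ and $\tau^{-2}\log p$ appear in Gao et al. (2022) and Daskalakis et al. (2025). The new term in Theorem 3 is $K(8\tau)\tau^{-2}\log p$. Its proof adapts the rare-atom argument from mean estimation (Devroye et al., 2016).

## 6. Summary

Linear BNs with a backward gap can be learned in polynomial time from $O(\log p)$ samples whenever the squared standardized errors are uniformly integrable. For bounded $R$ and $\kappa$, the rate is minimax optimal in the dimension, confidence level, gap and signal for every $q>2$.

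We have not shown that the dependence on $R$ and $K_0$ is optimal, or that the exponential factor in Theorem 2 is necessary. The tuning uses bounds on model parameters, and the constants have not been optimized. Adaptation to an unknown tail profile is left open.

## Appendix A. Proof of Theorem 1

Symmetrization preserves the graph, the weights and $\Sigma$, and it makes the independent errors symmetric. In all upper-bound proofs, $X$, $\epsilon$ and $\xi$ refer to the symmetrized model. The profile $K$ remains that of the original errors.

Put $A=528$ and $\mu=1/(1024K_0)$. Let $\psi$ denote clipping to $[-H,H]$, and let $f(y)=y^2\min\{y^2,H^2\}$. The lemmas are proved in Appendix C.

**Lemma 7.** If $U,W$ are linear forms in $X$ with second moments at most $2$, then
$$\mathbb Ef(U)\le AK(\alpha),\qquad \mathbb E[\psi(U)^2W^2]\le AK(\alpha),$$
$$\mathbb E|(U-\psi(U))W|\le A\alpha,\qquad \mathbb E[U^21(|U|>H)]\le A\alpha.$$
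If $\mathbb EU^2=1$, then $\Pr(U\ge1/2)\ge1/(128K_0)$.

**Lemma 8.** Fix $s\in\{1,2\}$. For each $w^*$ with $w^{*\top}\Sigma w^*\le1$ there is an event $\mathcal E_s(w^*)$, determined by $\mathcal D_s$, with
$$\Pr(\mathcal E_s(w^*)^c)\le(2p+2)\exp\{-n_1\alpha^2/(R^2K(\alpha))\}.$$
On this event, every pair $(j,T)$ with $w_j(T)=w^*$ satisfies $\hat v_j^{(s)}(T)\ge v_j(T)-\tau/10$. If also $\|w^*\|_1\le R$, every such pair satisfies $\hat v_j^{(s)}(T)\le v_j(T)+\tau/10$.

For a block of $N$ observations, bold letters denote data columns. Let $F(S)$ be the event that $\mathbf X_S^\top\mathbf X_S\succeq\mu N\Sigma_{S,S}$.

**Lemma 9.** If $x>0$ and $N\ge CK_0^2(|S|+x)$, then $\Pr(F(S))\ge1-e^{-x}$.

In the next two lemmas, $(1,\dots,p)$ is a fixed topological ordering, and all statistics are computed with the true parent sets.

**Lemma 10.** Fix $j$. There are variables $\Delta_c$, $c<j$, determined by the second block, such that $\tilde\gamma_{c,j}=\gamma_{c,j}+\Delta_c$ on $F(\mathrm{Pa}(c)\cup\{c\})$. For all deterministic weights $\omega_c$,
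$$\mathbb E\Big(\sum_c\omega_c\Delta_c\Big)^2\le\frac4{\mu^2N}\sum_c\frac{\omega_c^2}{\sigma_c^2}.$$

**Lemma 11.** Under Assumptions 1 and 3, if $N\ge CK_0^2(d_{in}+\kappa/\theta^2)$, then $\Pr(|t_{k,j}-\beta_{k,j}|>\theta/4)\le1/4$ for all $k<j$.

**Sample sizes.** Repeatedly removing a maximizer of $v_j(T)$ shows that every node is a sink of some member of $\mathcal T$. Hence $\|a_j\|_1\le R$ for all $j$, and so $d_{in}\le R/\theta$. Choose
$$n_1=\Big\lceil \frac{R^2K(\alpha)}{\alpha^2}\log\frac{16p^3}\delta\Big\rceil,\quad N=\Big\lceil CK_0^2\Big(\frac R\theta+\frac\kappa{\theta^2}\Big)\Big\rceil,\quad Q=2\Big\lceil4\log\frac{2p^2}\delta\Big\rceil+1.\tag{7}$$
We have $2K_0^2R/\theta\le K_0R^2+K_0^3/\theta^2$, $K_0\le K(\alpha)$ and $\kappa\ge1$. Thus (6) provides the required $4n_1+4NQ$ observations.

**Ordering.** For $T\in\mathcal T$, put
$$v^*(T)=\max_{l\in T}v_l(T),\qquad \mathcal M(T)=\{j\in T:v_j(T)>v^*(T)-\tau\}.$$
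Define a reference path as follows. Set $T_p=V$. Let $j_r$ maximize $\hat v_j^{(1)}(T_r)$ over $\mathcal M(T_r)$, with the algorithm's rule for ties, and set $T_{r-1}=T_r\setminus\{j_r\}$. By Assumption 2, all $T_r$ lie in $\mathcal T$, and $(j_1,\dots,j_p)$ is a topological ordering. This path is a function of $\mathcal D_1$, so it is independent of $\mathcal D_2$.

Consider the $p$ events $\mathcal E_1(a_j)$ and the at most $p^2$ events $\mathcal E_2(w_j(T_r))$ with $j\in T_r$. Apply Lemma 8, conditionally on $\mathcal D_1$ for the second collection. Since $(p+p^2)(2p+2)\le8p^3$, all these events hold with probability at least $1-\delta/2$.

Suppose they hold and the algorithm has reached $T_r$. Write $v^*=v^*(T_r)$. All second scores at $T_r$ have error at most $\tau/10$. So do the first scores of the members of $\mathcal M(T_r)$, because these nodes are sinks and have $w_j(T_r)=a_j$. Two facts follow.

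- Every $j\in\mathcal L$ has $v_j(T_r)\ge v^*-\tau/2-2\tau/10$. Hence $\mathcal L\subseteq\mathcal M(T_r)$.
- The node $j_r$ has $v_{j_r}(T_r)\ge v^*-2\tau/10$. Its second score is therefore within $4\tau/10$ of the largest second score. Hence $j_r\in\mathcal L$.

The algorithm consequently selects $j_r$. By induction, it follows the reference path.

**Parents.** Condition on $\mathcal D_1$ and $\mathcal D_2$, and suppose the ordering is valid. Consider the statistics (5) computed with the true parent sets. By Lemma 11 and Hoeffding's inequality, each median has error at most $\theta/4$ except with probability $e^{-Q/8}$. All medians have this accuracy with probability at least $1-p^2e^{-Q/8}\ge1-\delta/2$.

If the parent sets of $1,\dots,j-1$ have been recovered, the algorithm's statistics for $j$ are exactly these statistics. Thresholding at $\theta/2$ then recovers $\mathrm{Pa}(j)$. Induction on $j$ gives $\widehat G=G$.

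**The bound on $R$.** By (3), $w=w_j(T)$ has at most $d_M+1$ nonzero entries. Also $\Lambda_{\min}(\Sigma)\|w\|_2^2\le v_j(T)\le1$. The Cauchy–Schwarz inequality gives $\|w\|_1^2\le(d_M+1)/\Lambda_{\min}(\Sigma)$. ∎

## Appendix B. Proofs of the Other Results

### B.1 Proof of Theorem 2

Since $\gamma_{k,j}^2\sigma_k^2\le\Sigma_{jj}\le1$, we have $|\gamma_{k,j}|\le\sqrt{\kappa_0}$. Identity (2) then gives
$$|\beta_{k,j}|\le\sqrt{\kappa_0}\Big(1+\sum_{c>k}|\beta_{c,j}|\Big).$$
Going through the parents from last to first yields $\|a_j\|_1\le(1+\sqrt{\kappa_0})^d\le(2\sqrt{\kappa_0})^d$.

Every entry of $a_c$ satisfies $|(a_c)_j|\le(a_c)_j^2/\theta$. By (3), for ancestral $T$,
$$\|w_j(T)\|_1\le\frac{\sum_{c\in T}\sigma_c^{-2}|(a_c)_j|\,\|a_c\|_1}{\sum_{c\in T}\sigma_c^{-2}(a_c)_j^2}\le\frac{(2\sqrt{\kappa_0})^d}\theta .$$
Run Steps 1 and 2 with this value of $R$. The ordering argument in Appendix A did not use Assumption 1, so it applies unchanged.

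Replace Step 3 as follows. Let $\hat\gamma_{k,l}$ be the median of $\tilde\gamma_{k,l}$ over the groups. For each $j$ in increasing order, scan $k=j-1,\dots,1$ and compute
$$b_k=\hat\gamma_{k,j}-\sum_{c\in\widehat{\mathrm{Pa}}(j),\,c>k}\hat\gamma_{k,c}\,b_c .$$
Add $k$ to $\widehat{\mathrm{Pa}}(j)$ if $|b_k|>\theta/2$.

Put $\varrho=\theta/(4(6\kappa_0)^d)$ and $N=\lceil CK_0^2\kappa_0/\varrho^2\rceil$, and keep $n_1$ and $Q$ as in (7). The assumed sample size accommodates these choices.

Lemma 9, Lemma 10 with one nonzero weight, and Chebyshev's inequality show that each $\tilde\gamma_{k,l}$ computed with true parent sets has error at most $\varrho$ with probability at least $3/4$. So all the corresponding medians have error at most $\varrho$ with probability at least $1-\delta/2$.

On that event, suppose all earlier decisions are correct. By (2),
$$|b_k-\beta_{k,j}|\le\varrho\|a_j\|_1+2\sqrt{\kappa_0}\sum_{c\in\mathrm{Pa}(j),\,c>k}|b_c-\beta_{c,j}|.$$
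If $i$ parents of $j$ come after $k$, induction on $i$ bounds the right side by
$$\varrho\|a_j\|_1(1+2\sqrt{\kappa_0})^i\le\varrho(6\kappa_0)^d=\theta/4.$$
Hence the decision at $k$ is also correct. ∎

### B.2 Proof of Theorem 3

Let $P_0,P_1$ be two-node networks with different graphs, and let $\mathrm{ov}=\int\min\{dP_0^n,dP_1^n\}$. Form $h=\lfloor p/2\rfloor$ independent pairs, choosing the law of each by a fair coin. If $p$ is odd, add an isolated $N(0,1/2)$ node.

The largest average probability of recovering all the choices is
$$\Big(\tfrac12\int\max\{dP_0^n,dP_1^n\}\Big)^h=(1-\mathrm{ov}/2)^h .$$
Since $h\ge p/3$ and $-\log(1-\delta)\le2\delta$, success probability $1-\delta$ forces
$$\mathrm{ov}\le12\delta/p.\tag{8}$$
We also use the inequality $\mathrm{ov}\ge\frac12\exp\{-n\,\mathrm{KL}(P_0\|P_1)\}$ (Tsybakov, 2009, Lemma 2.6).

The product network satisfies Assumption 2, with all ancestral sets, if each child's residual variance exceeds its parent's by at least $\tau$. Below, $v_1$ and $v_2$ are the residual variances within a pair.

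**Orientation.** Let $P_0$ be given by $X_1\sim N(0,1/2)$ and $X_2=X_1/2+\epsilon_2$, where $\mathrm{Var}(\epsilon_2)=3/8+s$ and $0\le s\le1/2$. Let $P_1$ exchange the two coordinates. Under $P_0$,
$$\Sigma=\begin{pmatrix}1/2&1/4\\1/4&1/2+s\end{pmatrix},\qquad v_2=\frac38+s,\qquad v_1=\frac{v_2}{1+2s}\ge\frac38,\qquad v_2-v_1\ge\frac{3s}4.\tag{9}$$
The requirements on $\kappa$, $R$ and $\theta$ hold. Let $P_*$ be the Gaussian law with $s=0$. It is invariant under the exchange.

For $0<\eta\le3\tau$, choose
$$\epsilon_2\sim(1-\eta)N(0,3/8)+\eta\,\mathrm{Unif}\{\pm\sqrt{3\tau/\eta}\}.$$
Then $s=3\tau-3\eta/8\ge15\tau/8$, so the gap is at least $\tau$. Both $P_0$ and $P_1$ are at least $(1-\eta)P_*$ as measures. Thus $\mathrm{ov}\ge(1-\eta)^n\ge e^{-2\eta n}$, and (8) gives
$$n\ge\frac1{2\eta}\log\frac p{12\delta}.\tag{10}$$
Letting $\eta\to0$ proves the last assertion of the theorem.

For a given profile take $\eta=128\tau^2/K(8\tau)$, which is at most $3\tau$. We check that $\xi_2$ has profile $K$.

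- At levels $\alpha\ge8\tau$, let $I$ exclude the two atoms. They contribute at most $8\tau$ to $\mathbb E\xi_2^2$, and the remaining fourth moment is at most $3$.
- At levels $\alpha<8\tau$, take $I=\mathbb R$. Then $\mathbb E\xi_2^4\le3+64\tau^2/\eta\le K(8\tau)\le K(\alpha)$.

Now (10) gives the first term of the bound.

**Edge detection.** Let $\epsilon_1\sim N(0,1/4)$ and $\epsilon_2\sim N(0,1/2)$. Let $P_0$ have no edge, and let $P_1$ have the edge $1\to2$ with weight $\theta$. In both models $v_2=1/2$ and $2/9\le v_1\le1/4$, and the residual vectors have $\ell_1$ norm at most $3/2$. So both models are admissible. Their Kullback–Leibler divergence is $\theta^2/4$, and (8) gives the second term. ∎

### B.3 Proof of Corollary 4

The upper bound is Theorem 1 with the profiles of Section 2.2. For the lower bound, note that $\log(p/(24\delta))\ge\frac12\log(p/\delta)$. The edge-detection example is Gaussian, so it supplies the term $\theta^{-2}$.

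For $q\le4$, use (10) with $\eta=(8\tau)^{q/(q-2)}\le64\tau^2\le3\tau$. This choice is admissible because
$$\mathbb E|\xi_2|^q\le m_q+\eta^{1-q/2}(8\tau)^{q/2}=m_q+1.$$

For $q>4$, use (9) with Gaussian errors and $s=2\tau$. Then $\mathrm{KL}(P_0\|P_1)=s^2/(2\det\Sigma)\le11\tau^2$, and (8) supplies the term $\tau^{-2}$. ∎

### B.4 Proof of Proposition 5

Use $h=\lceil n^{q/2-1}\rceil$ pairs with independent uniform orientations, and make the other nodes isolated $N(0,1/2)$ variables. In each pair the weight is $1/2$ and the child's error is $N(0,3/8)$. The parent's error has law
$$(1-n^{-q/2})N(0,3/8)+n^{-q/2}\,\mathrm{Unif}\{\pm\sqrt{n/8}\}.$$
For $n\ge3$, its standardized $q$-th absolute moment is at most $m_q+1$. As $n\to\infty$, the residual variances of parent and child tend to $3/10$ and $3/8$. The $\ell_1$ norms of their residual vectors tend to $7/5$ and $3/2$. So the network belongs to the stated class for large $n$.

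The probability that the whole sample contains exactly one draw from the atoms tends to $1/e>1/3$. Condition on this event, on the location of that draw, and on the orientations of the other pairs.

The affected error column has squared length $n/8+\frac38\chi^2_{n-1}$. All other error columns are independent spherical Gaussian vectors. By rotational invariance, the law of $\widehat\Sigma$ under either orientation depends on the affected column only through its length. If its squared length had law $\frac12\chi_n^2$, then $\widehat\Sigma$ would be distributed as though the pair had law $P_*$. The two orientations would then be indistinguishable.

Center the two squared lengths at $n/2$ and divide by $\sqrt{2n}$. By Stirling's formula and Scheffé's lemma, they converge in total variation to $N(0,9/64)$ and $N(0,1/4)$. The second density exceeds $3/4$ times the first away from zero, so these limits are at total variation distance less than $1/4$.

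For large $n$, the triangle inequality puts the conditional laws of $\widehat\Sigma$ under the two orientations within distance $1/2$. The conditional error probability is thus at least $1/4$, and the average error probability is at least $1/12$. ∎

### B.5 Proof of Corollary 6

Grow an ancestral set $S$ from $\emptyset$, using the scores $\hat v^{(s)}_j(S\cup\{j\})$ for $j\notin S$. Shortlist the nodes within $\tau/2$ of the smallest second score. Add the shortlisted node with the smallest first score.

Let $v_*=\min_{l\notin S}v_l(S\cup\{l\})$ and $\mathcal M=\{j\notin S:v_j(S\cup\{j\})<v_*+\tau\}$. Every $j\in\mathcal M$ has all its parents in $S$, so its residual vector is $a_j$. Define the reference path by minimizing the first score over $\mathcal M$, and use the corresponding events of Appendix A.

Lemma 8 bounds every second score from below, and it bounds both scores of each member of $\mathcal M$ on both sides. As in Shin et al. (2026), no upper bound is needed for the other nodes. The smallest second score is within $\tau/10$ of $v_*$. Hence every shortlisted node has residual variance at most $v_*+7\tau/10$ and lies in $\mathcal M$. The reference node has second score at most $v_*+3\tau/10$, so it is shortlisted.

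The algorithm therefore follows the reference path, and the parent step is unchanged. The last claim holds because $a_j$ has at most $d_{in}+1$ nonzero entries and $a_j^\top\Sigma a_j\le1$. ∎

## Appendix C. Proofs of Lemmas

### C.1 Proof of Lemma 7

Split each original standardized error according to the set $I$ in its profile, and symmetrize the two parts. This gives $\xi_j=\xi_j'+\xi_j''$, with both parts centered and
$$\mathbb E\xi_j'^2\le1,\qquad \mathbb E\xi_j'^4\le4K(\alpha),\qquad \mathbb E\xi_j''^2\le\alpha.$$
Write $U=z^\top\xi=U'+U''$ accordingly, so that $\mathbb EU^2=\|z\|_2^2$. Independence across $j$ gives
$$\mathbb EU'^4\le4K(\alpha)\|z\|_2^4,\qquad \mathbb EU''^2\le\alpha\|z\|_2^2.\tag{11}$$

Considering which of $|U'|$ and $|U''|$ is larger shows that $f(U)\le16U'^4+4H^2U''^2$. Hence $\mathbb Ef(U)\le264K(\alpha)$. For $Z=\max\{|U|,|W|\}$ we obtain $\mathbb Ef(Z)\le AK(\alpha)$.

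Now $\psi(U)^2W^2\le f(Z)$. Moreover, both $|(U-\psi(U))W|$ and $U^21(|U|>H)$ are at most $f(Z)/H^2$. This proves the four moment bounds.

For the last claim, use (11) at level $1/9$. With $D=\{|U|\ge1/2\}$,
$$\frac{\sqrt3}2\le\|U1_D\|_{L^2}\le(4K_0\Pr(D))^{1/4}+\frac13.$$
Thus $\Pr(D)\ge1/(64K_0)$, and the symmetry of $U$ finishes the proof. ∎

### C.2 Proof of Lemma 8

Write $K=K(\alpha)$, $U=w^{*\top}X=z^\top\xi$ and $v=\|z\|_2^2\le1$. Put $D_k=X_k-\bar X_k$. Since $L\ge H$, Lemma 7 gives
$$\mathbb ED_k^2\le A\alpha,\qquad \mathbb E|D_k|\le A\alpha/L.\tag{12}$$

**A bounded substitute for the residual.** We construct a bounded variable that has exactly the same covariances with $X$ as $U$. On the ball $\|y-z\|_2\le A\alpha$, consider the continuous map
$$\Phi(y)=z+\mathbb E\big[(y^\top\xi-\psi(y^\top\xi))\,\xi\big].$$
Every $y$ in the ball has $\|y\|_2^2\le2$. Applying Lemma 7 with $W=b^\top\xi$ for all unit vectors $b$ gives $\|\Phi(y)-z\|_2\le A\alpha$. By Brouwer's theorem, $\Phi$ has a fixed point $y$ in the ball. Choose one for each $w^*$, and set $u=\psi(y^\top\xi)$.

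The fixed-point equation says that $\mathbb E[u\xi]=z$. Therefore
$$|u|\le H,\qquad \mathbb E[uX]=\mathbb E[UX],\qquad \mathbb Eu^2\le\|y\|_2^2\le v+3A\alpha .$$
By (12), for every $k$,
$$|\mathbb E[u\bar X_k]-\mathbb E[UX_k]|\le A\alpha/R.\tag{13}$$

**The loss at $w^*$.** Suppose that $\|w^*\|_1\le R$, and let $Y=\rho(w^{*\top}\bar X)$. The function $\rho$ is $2H$-Lipschitz, and it satisfies $0\le\rho(t)\le t^2$ and $\rho(t)^2\le4f(t)$. Hence $Y\le\rho(U)+2H|w^{*\top}D|$. By (12) and Minkowski's inequality,
$$\mathbb EY\le v+2A\alpha,\qquad \mathbb EY^2\le8AK+8H^2R^2A\alpha\le16AKR^2.$$
Also $0\le Y\le2HRL=2KR^2/\alpha$.

**Concentration.** Consider the variables $u^2$ and $\pm Ru\bar X_k$ for $k\in V$, together with $Y$ if $\|w^*\|_1\le R$. By Lemma 7 and the preceding bounds, each has second moment at most $16AKR^2$. Each differs from its mean by at most $2KR^2/\alpha$.

Let $\mathcal E_s(w^*)$ be the event that none of their sample means on $\mathcal D_s$ exceeds its expectation by more than $A\alpha$. By Bernstein's inequality, each of these at most $2p+2$ requirements fails with probability at most
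$$\exp\Big\{-\frac{n_1A^2\alpha^2}{34AKR^2}\Big\}\le\exp\Big\{-\frac{n_1\alpha^2}{KR^2}\Big\}.$$

**The two bounds.** Work on this event, and let $w_j(T)=w^*$, so that $v_j(T)=v$. If $\|w^*\|_1\le R$, then $w^*$ is feasible in (4), and the minimum is at most $v+3A\alpha$.

For the lower bound, take any feasible $w$. The normal equations give $w^\top\mathbb E[UX]=v$. Let $\mathbb P_n$ denote the sample mean on $\mathcal D_s$. Since $|u|\le H$, the definition of $\rho$ and (13) give
$$\mathbb P_n\,\rho(w^\top\bar X)\ge2w^\top\mathbb P_n[u\bar X]-\mathbb P_nu^2\ge(2v-4A\alpha)-(v+4A\alpha)=v-8A\alpha .$$
Finally, $8A\alpha<0.09\tau$, which leaves $\tau/100$ for numerical error. ∎

### C.3 Proof of Lemma 9

We use the Vapnik–Chervonenkis inequality in the following form. With probability at least $1-e^{-x}$, the empirical and true probabilities of all half-spaces of $\mathbb R^{|S|}$ differ by at most an absolute constant times $\sqrt{(|S|+x)/N}$. This is Theorem 8.3.23 of Vershynin (2018) combined with the bounded-differences inequality.

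For the stated $N$, the deviation is at most $1/(256K_0)$. By Lemma 7, every $b$ with $b^\top\Sigma_{S,S}b=1$ then satisfies $b^\top X_S^{(i)}\ge1/2$ for at least $N/(256K_0)$ observations. Thus $\|\mathbf X_Sb\|_2^2\ge\mu N$. ∎

### C.4 Proof of Lemma 10

Let $\mathcal F_c$ be generated by $\boldsymbol\epsilon_1,\dots,\boldsymbol\epsilon_c$. Let $\Pi_c$ project onto the orthogonal complement of the columns of $\mathbf X_{\mathrm{Pa}(c)}$. It is $\mathcal F_{c-1}$-measurable, and $\Pi_c\mathbf X_c=\Pi_c\boldsymbol\epsilon_c$. Define
$$g_c=\frac{\Pi_c\boldsymbol\epsilon_c}{\|\Pi_c\boldsymbol\epsilon_c\|_2^2}\,1\big(\|\Pi_c\boldsymbol\epsilon_c\|_2^2\ge\mu N\sigma_c^2\big),\qquad \Delta_c=g_c^\top\sum_{l\ne c}\gamma_{l,j}\boldsymbol\epsilon_l ,$$
where $g_c=0$ if the indicator vanishes.

On $F(\mathrm{Pa}(c)\cup\{c\})$ the indicator equals one. Then $\tilde\gamma_{c,j}=g_c^\top\mathbf X_j$ and $g_c^\top\boldsymbol\epsilon_c=1$, which proves the stated identity. The term that is quadratic in $\boldsymbol\epsilon_c$ has cancelled exactly, and this is why no fourth moment is needed.

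The vector $g_c$ is $\mathcal F_c$-measurable, odd in $\boldsymbol\epsilon_c$, and satisfies $\|g_c\|_2^2\le1/(\mu N\sigma_c^2)$. By symmetry, $\mathbb E[g_c\mid\mathcal F_{c-1}]=0$. Put
$$\mathbf y_c=\sum_{l<c}\gamma_{l,j}\boldsymbol\epsilon_l,\qquad \mathbf h_l=\sum_{c<l}\omega_cg_c .$$
Then
$$\sum_{c<j}\omega_c\Delta_c=\sum_{c<j}\omega_c\,g_c^\top\mathbf y_c+\sum_{l\le j}\gamma_{l,j}\,\boldsymbol\epsilon_l^\top\mathbf h_l=:S_1+S_2 .$$
Both $S_1$ and $S_2$ are sums of square-integrable martingale differences.

Let $\Lambda=\sum_c\omega_c^2/\sigma_c^2$. The column $\boldsymbol\epsilon_c$ is independent of $(\Pi_c,\mathbf y_c)$, and $\mathbb E\|\mathbf y_c\|_2^2\le N\Sigma_{jj}\le N$. Therefore
$$\mathbb E(g_c^\top\mathbf y_c)^2\le\frac{\mathbb E(\boldsymbol\epsilon_c^\top\Pi_c\mathbf y_c)^2}{(\mu N\sigma_c^2)^2}\le\frac1{\mu^2N\sigma_c^2},$$
and so $\mathbb ES_1^2\le\Lambda/(\mu^2N)$.

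The $g_c$ are themselves martingale differences, so $\mathbb E\|\mathbf h_l\|_2^2\le\Lambda/(\mu N)$. Hence
$$\mathbb ES_2^2=\sum_l\gamma_{l,j}^2\sigma_l^2\,\mathbb E\|\mathbf h_l\|_2^2\le\frac\Lambda{\mu N}.$$
The result follows from $(S_1+S_2)^2\le2S_1^2+2S_2^2$ and $\mu\le1$. ∎

### C.5 Proof of Lemma 11

Let $J=\{k\}\cup\{c\in\mathrm{Ch}(k):c<j\}$. By (3) and $\sigma_c^2\le1$, we have $|J|\theta^2\le\Omega_{kk}\le\kappa$. Apply Lemma 9 with $x=\log(16|J|)$. With probability at least $7/8$, the events $F(\mathrm{Pa}(c)\cup\{c\})$ hold for all $c\in J$ in both blocks. Call their intersection $F$.

For $c\in J\setminus\{k\}$, write $P=\mathrm{Pa}(c)$ and define on the first block
$$\Delta'_c=\big[(\mathbf X_P^\top\mathbf X_P)^{-1}\mathbf X_P^\top\boldsymbol\epsilon_c\big]_k$$
if $F(P)$ holds, and $\Delta_c'=0$ otherwise. On $F$ we have $\tilde\beta_{k,c}=\beta_{k,c}+\Delta'_c$.

The matrix $\mathbf X_P$ and the event $F(P)$ depend only on errors that precede $c$. So the $\Delta'_c$ are martingale differences, and
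$$\mathbb E\Delta_c'^2\le\frac{\sigma_c^2\,[(\Sigma_{P,P})^{-1}]_{kk}}{\mu N}\le\frac{\sigma_c^2\kappa}{\mu N}.$$
The last step uses $v_k(P)\ge v_k(V)$.

Set $\omega_k=1$, and $\omega_c=-(\beta_{k,c}+\Delta_c')$ for $c\in J\setminus\{k\}$. These weights are independent of the second block. Since $\mu N\ge|J|$,
$$\mathbb E\sum_{c\in J}\frac{\omega_c^2}{\sigma_c^2}\le\Omega_{kk}+\frac{|J|\kappa}{\mu N}\le2\kappa .$$

By (1) and Lemma 10, on $F$ the error $t_{k,j}-\beta_{k,j}$ equals
$$Z=\sum_{c\in J}\omega_c\Delta_c-\sum_{c\in J\setminus\{k\}}\gamma_{c,j}\Delta_c' .$$
Applying Lemma 10 conditionally on the first block bounds the second moment of the first sum by $8\kappa/(\mu^2N)$. The second sum has second moment at most $\kappa/(\mu N)$, because $\sum_c\gamma_{c,j}^2\sigma_c^2\le1$. Hence $\mathbb EZ^2\le18\kappa/(\mu^2N)$.

Chebyshev's inequality gives $\Pr(|Z|>\theta/4)\le1/8$ once $N\ge2304\,\kappa/(\mu\theta)^2$. Adding $\Pr(F^c)\le1/8$ completes the proof. ∎
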